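# Avoiding Pragmatic Oddity in Linear Time: A Treewidth Dichotomy for Stratified Defeasible Deontic Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori, Colombo Tosatto and Rotolo avoid Pragmatic Oddity by admitting a conjunctive obligation only if each conjunct survives in a reduct of the theory that omits the violations of the others. They ask for an optimal algorithm for their logic. Nested conjunctions can generate exponentially many reducts. We prove that the logic can nevertheless be evaluated in linear time on theories of bounded treewidth that are *stratified*, meaning that no conjunctive obligation depends on itself. Priorities, defeaters, compensation chains, ordinary recursion and any depth of nesting are allowed. For classes of graphs closed under topological minors we obtain a dichotomy: provability in stratified theories takes linear time if the class has bounded treewidth, and is PSPACE-complete otherwise. Without stratification, provability is PSPACE-hard at constant treewidth. Unless P = NP, the dependence on treewidth cannot be elementary.

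## 1 Introduction

An agent who breaks a norm usually acquires new duties and keeps the old one. Prakken and Sergot [19] observed that combining the two gives strange results, a phenomenon they called Pragmatic Oddity. If dogs are forbidden and dog owners must put up a sign, nobody should be obliged to have a sign and no dog. Parent and van der Torre [18] therefore restrict aggregation to obligations that do not rest on each other's violation.

Building on [15], Governatori, Colombo Tosatto and Rotolo [13] implement this idea in Defeasible Deontic Logic. To accept $\mathsf O(a\wedge b)$, they remove the violation $\neg a$ from the theory and check that $\mathsf Ob$ still holds in the resulting *reduct*, and symmetrically for $\mathsf Oa$. Conjunctive obligations can also be premises of rules, so one check can trigger another.

**Example 1.** Suppose that there is a dog and no fence, and that the norms are as follows.

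| Norm | Rule |
|---|---|
| Dogs are forbidden. | $\Rightarrow_{\mathsf O}\neg dog$ |
| A fence is required. | $\Rightarrow_{\mathsf O} fence$ |
| A dog calls for a sign. | $dog\Rightarrow_{\mathsf O} sign$ |
| A missing fence calls for a sign. | $\neg fence\Rightarrow_{\mathsf O} sign$ |
| Whoever must have a sign and no dog must register. | $\mathsf O(\neg dog\wedge sign)\Rightarrow_{\mathsf O} reg$ |

The sign is required even without the dog, so $\mathsf O(\neg dog\wedge sign)$ and $\mathsf O\,reg$ hold. To check $\mathsf O(fence\wedge reg)$ we remove $\neg fence$. Inside that reduct we must check the first conjunction again, now removing $dog$ as well. No reason for the sign remains, and $\mathsf O(fence\wedge reg)$ is refuted.

One of the principles adopted in [13] is that reasoning about violations should be computationally feasible. The benchmark is the linear complexity of Defeasible Logic [16] and of its deontic extension [14]. The authors of [13] state a polynomial bound for the conjunctions that occur in a theory, set aside the full extension because it contains exponentially many conjunctions, and leave an optimal algorithm as the next problem.

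Their count charges one linear pass to each reduct. As Example 1 shows, however, reducts have reducts of their own, and the removals accumulate. We shall see that the polynomial bound fails unless P = PSPACE. The question is therefore which normative systems can have guarded aggregation at the linear cost of the underlying logic.

We answer it in terms of the graph that records which norms mention which atoms. Call a theory *stratified* if no conjunctive obligation depends on itself. All the scenarios in [13] are stratified, and without some such condition a theory may have no extension. Our contributions are the following.

- On stratified theories of bounded treewidth, all literals, obligations and conjunctive premises can be evaluated in **linear time**. After linear preprocessing, any other conjunction of $k$ literals can be evaluated in time $O(k\log N)$, where $N$ is the size of the theory (Theorem 2).
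- On every class of graphs that is closed under topological minors and has unbounded treewidth, provability in stratified theories is **PSPACE-complete** (Theorem 3).
- Without stratification, provability is PSPACE-hard at constant treewidth, even when the extension is unique (Theorem 4).
- The constant in the linear bound is a tower of exponentials in the treewidth. No elementary function suffices unless P = NP (Theorem 5).

Bounded treewidth makes many non-monotonic formalisms tractable [9, 12], often through Courcelle's theorem [8]. That route needs a definition of the problem in monadic second-order logic. By Theorem 3, provability in stratified theories has no such definition unless PSPACE equals the polynomial hierarchy. Nor does small treewidth help PSPACE-complete logics in general. Quantified Boolean formulas are tractable when both treewidth and alternation are bounded [7], but remain PSPACE-complete when only treewidth is bounded [1]. Our algorithm needs no bound on the nesting of reducts.

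Several ideas come from earlier work. Bodlaender [2] solved path-forming games on bounded treewidth by using the fact that a play crosses a small separator only a few times. Our nested tables are related to those used for quantified formulas [7, 17], and we turn them into an automaton by the Myhill–Nerode method. Simulating alternation by hypothetical updates goes back to Bonner [5].

Section 2 explains the method informally. Section 3 presents the logic, and Section 4 discusses two scenarios. Section 5 gives a finite-state characterisation of nested reducts, from which Section 6 derives the algorithm before proving the lower bounds. Section 7 concludes.

## 2 A Gentle Overview of the Method

Imagine a code of norms split into two chapters that share only a few terms. To evaluate a shared term, the first chapter may remove some of its own violations and ask the second about another shared term. The second may remove some of its own and ask back. Each chapter has exponentially many sets of removals, and must remember its set while the other chapter works.

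In a stratified theory, a question asked after a removal concerns a strictly lower stratum. The theory may have many strata, but the shared terms occupy only a few. So the exchange *between* the chapters has bounded depth, however deep the nesting inside them.

This lets us summarise a set of removals by a finite *type*. The type at the first level records the chapter's replies about the lowest shared terms. The type at the next level records its replies against every possible behaviour of the other chapter on the first level. There are boundedly many such behaviours, because the other chapter can distinguish two sets of removals only through their first-level types.

Continuing in this way gives a bounded number of types. Chapters of the same type can replace each other, and so a finite automaton can evaluate the theory along a tree decomposition.

## 3 Stratified Defeasible Deontic Theories

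We recall the logic of [13]. A *literal* is an atom or a negated atom. We write ${\sim}l$ for the complement of $l$, and ${\sim}X=\{{\sim}l:l\in X\}$. A *conjunctive obligation* $\mathsf O(X)$ is given by a set $X$ of at least two literals.

A rule $r$ has a set $A(r)$ of premises of the forms $l$, $\mathsf Ol$, $\neg\mathsf Ol$ and $\mathsf O(X)$. Its *mode* is constitutive ($\mathsf C$) or prescriptive ($\mathsf O$), and it is either defeasible or a defeater. Its head is a literal or, for a defeasible prescriptive rule, a chain $c_1\otimes\dots\otimes c_n$. The pair $(r,j)$ is an *occurrence* of the $j$-th head literal $c_j$.

A *theory* $D=(F,R,>)$ consists of a finite set of literals (the facts), a finite set of rules, and a superiority relation on the rules. Occurrences inherit mode, strength and superiority from their rules. The size $N$ of $D$ is its number of symbols.

**Definition 1.** For a set $L$ of literals, the *reduct* $\mathit{red}(D,L)$ is obtained by deleting the facts in $L$ and the rules whose head contains a member of $L$, and restricting $>$ to the remaining rules.

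Note that $\mathit{red}(\mathit{red}(D,L),L')=\mathit{red}(D,L\cup L')$.

The *items* of $D$ are the expressions $l$, $\mathsf Ol$ and $\mathsf O(X)$ over its atoms. An item can be true (*provable*, tag $+\partial$), false (*refuted*, tag $-\partial$) or undefined. Each negative proof condition of [13] is the strong negation of the positive one. We can therefore state both at once in strong Kleene logic. There a conjunction is true if all its members are true and false if one is false, disjunction is dual, and $\mathrm{not}$ exchanges true and false. The premise $\neg\mathsf Ol$ is read as $\mathrm{not}\,\mathsf Ol$.

**Definition 2.** Put

$$\mathit{App}(r,1)=\bigwedge A(r),\qquad \mathit{App}(r,j+1)=\mathit{App}(r,j)\wedge\mathsf Oc_j\wedge{\sim}c_j,$$

$$\mathit{Win}_\mu(l)=\Big(\bigvee_o \mathit{App}(o)\Big)\wedge\bigwedge_s\Big(\mathrm{not}\,\mathit{App}(s)\vee\bigvee_{t>s}\mathit{App}(t)\Big).$$

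Here $o$ ranges over the defeasible occurrences of $l$, $s$ over the occurrences of ${\sim}l$, and $t$ over the occurrences of $l$, all of mode $\mu$. The clauses for the items are

$$\begin{aligned}
l&:=(l\in F)\vee\big(({\sim}l\notin F)\wedge \mathit{Win}_{\mathsf C}(l)\big),\\
\mathsf Ol&:=\mathit{Win}_{\mathsf O}(l),\\
\mathsf O(X)&:=\bigwedge_{l\in X}\big(\mathsf Ol\wedge \mathit{Test}(X,l)\big),
\end{aligned}$$

where $\mathit{Test}(X,l)$ is true if $\mathsf Ol$ is provable in $\mathit{red}(D,{\sim}(X\setminus\{l\}))$, and false otherwise.

The *extension* of $D$ is the least fixed point of the clauses, starting with all items undefined. The *conjunctive extension* is its restriction to the items $l$, $\mathsf Ol$, and those $\mathsf O(X)$ that occur as premises.

This is the bottom-up construction of [13], read with the side conditions of the proof theory given there. For instance, facts are not refuted and defeaters do not establish conclusions.

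The tests refer to extensions of reducts, and a reduct may equal the theory itself. Definition 2 is thus a system of equations for the extensions of $D$ and of the reducts it generates. The following condition guarantees a unique solution.

**Definition 3.** An item *depends* on each item that appears in its clause, once $\mathit{App}$ and $\mathit{Win}$ are expanded. A theory is *stratified* if no conjunctive obligation lies on a cycle of dependencies.

In a stratified theory, the *depth* of an item is the largest number of conjunctive obligations on a dependency path starting at that item. The *nesting depth* $d$ is the largest depth of an item of the conjunctive extension.

Cycles through literals and simple obligations are allowed, including cycles through attacks.

**Proposition 1.** *For a stratified theory $D$, Definition 2 determines a unique extension for $D$ and for each of its reducts. The value of an item can be computed in polynomial space.*

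*Proof.* Taking a reduct adds no dependencies, so we measure all depths in $D$. The items of depth at most $j$ are closed under dependency. Their values in the least fixed point are therefore determined by their own clauses. The tests in these clauses concern items of depth less than $j$. Induction on $j$, for all reducts simultaneously, gives existence and uniqueness.

The induction is also a recursive algorithm. It first evaluates the tests that are needed, one at a time, and then computes a fixed point. The recursion has depth $O(N)$, and each call uses polynomial space. ∎

**Definition 4.** The vertices of the *graph* $G(D)$ are the atoms, rules, occurrences and conjunctive premises of $D$. Its edges join

1. a rule to each of its conjunctive premises, and to the atom of each of its other premises;
2. a conjunctive premise to the atoms of its conjuncts;
3. an occurrence $(r,j)$ to $r$, to the atom of $c_j$, and to $(r,j+1)$ if this exists;
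4. two rules related by $>$, and any two occurrences of complementary literals, one in each of these rules.

A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in some bag, and the bags containing a given vertex must form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* of $D$ is the least width of a tree decomposition of $G(D)$.

Bounded treewidth does not bound the length of bodies, chains or conjunctions. Neither stratification nor treewidth is affected by changing the facts.

## 4 Examples of Nested Aggregation Scenarios

*Self-defeating aggregation.* Consider the rules

$$\Rightarrow_{\mathsf O}a\qquad\quad\Rightarrow_{\mathsf O}b\qquad\quad \mathsf O(a\wedge b)\Rightarrow_{\mathsf O}\neg a.$$

Removing $\neg b$ changes nothing, so the test for $a$ asks whether $\mathsf Oa$ is provable in the theory itself. If the test fails, the conjunction is refuted and $\mathsf Oa$ is provable. If it succeeds, $\mathsf Oa$ and the conjunction wait for each other and both stay undefined. Either outcome contradicts itself, so this unstratified theory has no extension.

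*Many reducts in a narrow theory.* For $1\le i\le n$, take the facts $\neg a_i$ and $\neg b_i$ and the rules

$$\begin{array}{lll}
\Rightarrow_{\mathsf O}a_i\qquad&\mathsf O(g_{i+1}\wedge a_i)\Rightarrow_{\mathsf O}g_i\qquad& m_{i-1},\neg a_i\Rightarrow m_i\\
\Rightarrow_{\mathsf O}b_i&\mathsf O(g_{i+1}\wedge b_i)\Rightarrow_{\mathsf O}g_i& m_{i-1},\neg b_i\Rightarrow m_i.
\end{array}$$

Add the fact $m_0$ and the rule $m_n\Rightarrow_{\mathsf O}g_{n+1}$. The theory is stratified. Its treewidth is bounded independently of $n$, since all rules but the last involve only neighbouring indices.

Unfolding the definition of $\mathsf Og_1$ nevertheless reaches $2^n$ distinct reducts, one for each way of removing one of $\neg a_i,\neg b_i$ for every $i$. Storing the extensions of reducts already visited therefore does not make the direct procedure efficient, even at constant treewidth.

## 5 A Finite-state Characterisation

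We first separate the mechanism of reducts from the details of the proof conditions.

**Definition 5.** A *network* has finitely many *switches* and *gates*, together called its *objects*. Each gate is an $\wedge$-gate or an $\vee$-gate and has a set of incoming *wires*. A *state* is a set $S$ of switches, said to be on. There are three kinds of wire.

1. A *switch wire* $x$ or $\neg x$ is true when the switch $x$ is on or off, respectively.
2. A *plain wire* $h$ has the value of the gate $h$ in $S$.
3. A *test wire* $h[W]$ or $\neg h[W]$, where $W$ is a set of switches, has the value of $h$ in $S\cup W$ or its negation, respectively.

We require a *ranking* of the gates by rational numbers. The source $h$ of a plain wire must have rank at most that of its target, and the source of a test wire must have strictly smaller rank.

Values are Boolean and are defined rank by rank, for all states. In each state, the gates of one rank take the least solution of the monotone equations which say that a gate is the conjunction or disjunction of its wires. Empty conjunctions are true and empty disjunctions are false.

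Solving a monotone system part by part, in dependency order, gives its least solution. Hence the values do not depend on the choice of ranking.

**Proposition 2.** *From a stratified theory $D=(F,R,>)$ and its graph, one can construct in linear time a network with the following properties.*

1. *It has switches $\mathit{fact}_l$ and $\mathit{del}_l$ for each literal $l$, and gates $e^+$ and $e^-$ for each item $e$ of the conjunctive extension. For all sets $F'$ and $L$ of literals, $e^+$ (respectively $e^-$) is true in the state*
$$\{\mathit{fact}_l:l\in F'\}\cup\{\mathit{del}_l:l\in L\}$$
*iff $e$ is provable (respectively refuted) in $\mathit{red}((F',R,>),L)$.*
2. *Each object is located at a vertex or an edge of $G(D)$, with $O(1)$ objects at each location. The objects mentioned by a wire, including its target, are located at one vertex, or at one edge and its ends.*
3. *It has a ranking with values in $\{0,\dots,d\}$.*

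*Proof.* For each conjunctive premise $\mathsf O(X)$, add a switch $\mathit{in}_X$ and switches $\mathit{keep}_{X,l}$ for $l\in X$. Define

$$\mathit{gone}(l)=\mathit{del}_l\vee\bigvee_{X\ni{\sim}l}\big(\mathit{in}_X\wedge\mathrm{not}\,\mathit{keep}_{X,{\sim}l}\big).$$

A state $S$ describes the theory $D_S=\mathit{red}((F_S,R,>),L_S)$, where $F_S=\{l:\mathit{fact}_l\in S\}$ and $L_S$ is the set of literals that are gone in $S$.

Make two changes to Definition 2. Replace each condition $l\in F$ by $\mathit{fact}_l\wedge\mathrm{not}\,\mathit{gone}(l)$, and each condition $l\notin F$ by the negation of this formula. Add to $\mathit{App}(r,1)$ the conjunct $\mathrm{not}\,\mathit{gone}(c_j)$ for every head literal $c_j$ of $r$. All occurrences of a deleted rule then have $\mathit{App}$ false, which has the same effect on $\mathit{Win}$ as their absence.

Give each item and each subformula $\varphi$ two gates, $\varphi^+$ for "true" and $\varphi^-$ for "false". Named formulas such as $\mathit{App}(r,j)$ are shared. If $\varphi$ is a conjunction, then $\varphi^+$ is the conjunction of the positive gates of its members and $\varphi^-$ is the disjunction of their negative gates. Disjunctions are dual, $\mathrm{not}$ exchanges the two gates, and switches are read by switch wires. The two gates of $\mathit{Test}(X,l)$ receive, respectively, the wire

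$$(\mathsf Ol)^+[\{\mathit{in}_X,\mathit{keep}_{X,l}\}]$$

and its negation.

A path of wires follows dependencies, and uses a test wire only on leaving a conjunctive obligation. So no test wire lies on a cycle. Rank each gate by the largest number of test wires on a path below it. This ranking can be computed in linear time from the strongly connected components, and it proves (3).

For (1), call $S$ *fresh for* $e$ if it contains no switch $\mathit{in}_X$ or $\mathit{keep}_{X,l}$ such that $\mathsf O(X)$ equals $e$ or is reachable from $e$ by dependencies. We show by induction on depth that, in such a state, $e^+$ and $e^-$ give the value of $e$ in $D_S$.

Consider a test $\mathit{Test}(X,l)$ belonging to one of these conjunctions, and put $S'=S\cup\{\mathit{in}_X,\mathit{keep}_{X,l}\}$. Freshness gives

$$L_{S'}=L_S\cup{\sim}(X\setminus\{l\}),$$

so $D_{S'}$ is the reduct required by the test. By stratification, $S'$ is fresh for $\mathsf Ol$, which has smaller depth than $e$. Thus all tests below $e$ are evaluated correctly. The remaining wires below $e$ compute the least fixed point of the clauses for $D_S$. This completes the induction. The states in (1) are fresh for every item.

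For (2), locate the objects as follows.

- An atom holds $\mathit{fact}_l$, $\mathit{del}_l$, $\mathit{gone}(l)$, $l$, $\mathsf Ol$ and $\mathit{Win}_\mu(l)$ for its two literals.
- A rule $r$ holds the conjunction defining $\mathit{App}(r,1)$.
- An occurrence $s$ holds $\mathit{App}(s)$ and the conjunct of $\mathit{Win}$ indexed by $s$.
- A conjunctive premise holds $\mathsf O(X)$ and $\mathit{in}_X$.
- The edge between $\mathsf O(X)$ and the atom of $l\in X$ holds $\mathit{keep}_{X,l}$, $\mathit{Test}(X,l)$ and the corresponding disjunct of $\mathit{gone}({\sim}l)$.

Other subformulas stay with the formula that contains them. Values needed from the atom of $c_j$ at $r$ or at $(r,j+1)$ are relayed by one-input gates at $(r,j)$. ∎

We now make the two chapters of Section 2 precise. A *split* of a network divides its wires into two sides $P$ and $Q$. It divides the objects into those private to $P$, those private to $Q$, and a *boundary*. No wire of one side may mention a private object of the other.

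Let $B$ be the set of boundary gates and $Z$ the set of boundary switches. Let $B_1,\dots,B_m$ be the classes of boundary gates of equal rank, in increasing order. We write a state as $(K,U,V)$, where $K\subseteq Z$, and $U$ and $V$ consist of private switches of $P$ and $Q$ respectively.

An *assumption* for $P$ is a Boolean function $\alpha(g,K,U)$, with $g\in B$. Given $\alpha$, evaluate the private gates of $P$ as in Definition 5, reading the boundary gates from $\alpha$. Let $\circ_g$ be the operation of the gate $g$. The *reply* $P^\alpha(g,K,U)$ is obtained by combining, with $\circ_g$, the wires of $P$ that enter $g$. Replies $Q^\gamma(g,K,V)$ are defined in the same way.

Finally, suppose that $Y\subseteq B_j$ and that $\alpha$ is any function whose first argument is a boundary gate. We write $\alpha[Y]$ for the function that is constantly $1$ on the gates in $Y$, constantly $0$ on those in $B_j\setminus Y$, and equal to $\alpha$ on the others.

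**Lemma 1.** *Let $\sigma(g,K,U,V)$ give the correct values, in all states, of the gates in $B_1\cup\dots\cup B_{j-1}$, and let it be arbitrary on the other boundary gates. Fix a state $(K,U,V)$, and put $\alpha=\sigma(\cdot,\cdot,\cdot,V)$ and $\gamma=\sigma(\cdot,\cdot,U,\cdot)$. Define $Y_0=\emptyset$ and*

$$Y_{i+1}=\big\{g\in B_j:\ P^{\alpha[Y_i]}(g,K,U)\circ_g Q^{\gamma[Y_i]}(g,K,V)=1\big\}.\tag{1}$$

*Then $Y_{|B_j|}$ is the set of gates of $B_j$ that are true in $(K,U,V)$.*

*Proof.* Let $\rho$ be the rank of $B_j$. Gates of higher rank do not affect the replies in (1). The wires of $P$ never change $V$, and those of $Q$ never change $U$. By induction on rank, the private gates of rank below $\rho$ therefore receive their correct values in all the states consulted.

It follows that every wire into a gate of rank $\rho$ has its correct value, except possibly the plain wires from rank $\rho$. These are read in the fixed state. What remains is exactly the monotone system that defines the gates of rank $\rho$ in that state.

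One step of (1) takes values $Y$ for $B_j$, computes the least solution $z(Y)$ for the private gates of rank $\rho$, and evaluates $B_j$ again. This operation is monotone, so the sequence is stationary after $|B_j|$ steps. Its limit $Y$, together with $z(Y)$, solves the system. By induction on $i$, each pair $(Y_i,z(Y_i))$ lies below the least solution. Hence the limit gives the least solution. ∎

**Definition 6.** We define finite sets $T_j$ and $E_j$, which depend only on the boundary, and *types* $\tau_j^P(U)\in T_j$. Let $T_0$ be a singleton, so that $\tau_0^P$ is constant. Given $T_j$, let $E_j$ be the set of all functions

$$e:B\times2^Z\times T_j\to\{0,1\}.$$

Each $e\in E_j$ gives an assumption $\alpha_e(g,K,U)=e(g,K,\tau^P_j(U))$. Put

$$T_{j+1}=T_j\times\{0,1\}^{B\times2^Z\times E_j},\qquad
\tau^P_{j+1}(U)=\Big(\tau^P_j(U),\ (g,K,e)\mapsto P^{\alpha_e}(g,K,U)\Big).$$

The next lemma is the main step. It says that one side sees the other only through its type.

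**Lemma 2.** *Fix $Q$, the boundary and the classes $B_1,\dots,B_m$. Let $P$ range over all sides that complete $Q$ to a network with a ranking inducing these classes. The values in $(K,U,V)$ of the boundary gates and of the private gates of $Q$ depend on $P$ and $U$ only through $\tau_m^P(U)$.*

*Proof.* For every $j\le m$ and every $V$ we construct $e_j^V\in E_j$, without reference to $P$, such that

$$\text{each }g\in B_1\cup\dots\cup B_j\text{ has value }e_j^V(g,K,\tau_j^P(U))\text{ in }(K,U,V).\tag{2}$$

Take $e_0^V=0$. For $j\ge1$, let $\theta=(\theta',H)\in T_j$. If $g\notin B_j$, put $e^V_j(g,K,\theta)=e^V_{j-1}(g,K,\theta')$.

For the gates of $B_j$, run $|B_j|$ steps of (1) with two substitutions. In place of the reply of $P$, use the table entry

$$H\big(g,K,e_{j-1}^V[Y_i]\big).$$

As the assumption for $Q$, use

$$\gamma(h,K',V')=e_{j-1}^{V'}(h,K',\theta').$$

Set $e_j^V(g,K,\theta)=1$ iff $g\in Y_{|B_j|}$. This definition does not mention $P$.

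To verify (2), let $\theta=\tau_j^P(U)$ and put

$$\sigma(h,K',U',V')=e_{j-1}^{V'}\big(h,K',\tau^P_{j-1}(U')\big).$$

By induction, $\sigma$ satisfies the hypothesis of Lemma 1. The assumption $\gamma$ of that lemma is the one just used. The assumption $\alpha[Y_i]$ of that lemma is $\alpha_e$ for $e=e_{j-1}^V[Y_i]$, so the table $H$ returns exactly the reply of $P$. The two iterations therefore coincide, and (2) follows.

The private gates of $Q$ are determined by the values of the boundary gates in states $(K',U,V')$ with the same $U$. By (2) for $j=m$, these values depend on $P$ and $U$ only through $\tau_m^P(U)$. ∎

To obtain an automaton, we write networks as trees over a finite alphabet.

**Definition 7.** A *code with $p$ names* is a finite rooted tree in which each node has at most two children. The label of a node specifies

1. a subset of the names $1,\dots,p$, each declared to be a switch, an $\wedge$-gate or an $\vee$-gate;
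2. a total preorder on these gates;
3. a set of wires on these names, which respect the preorder as wires must respect a ranking;
4. which names are *open*, the others being *closed* at this node;
5. for each closed switch, whether it is on.

Each open name of a child must be a name of the same kind at its parent, and the two preorders must agree on the child's open gates. Identifying each open name with the same name at the parent yields the objects and wires of a network.

A code is *accepting* if its root has exactly one open name, this name is a gate, and the gate is true in the state specified by the labels.

Every code has a ranking that induces all its preorders. Indeed, we can assign ranks from the root downwards. At each child the open gates already have ranks in the right order, and the other gates can be fitted in because the rationals are dense and have no endpoints.

**Theorem 1.** *For every $p$, one can construct a deterministic bottom-up finite tree automaton that recognises the accepting codes with $p$ names.*

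*Proof.* The *interface* of a code consists of the open names at its root, with their kinds and their preorder. Regard the code as a side $P$ whose boundary is this interface, and let $U$ be its set of closed switches that are on. Its *summary* is the interface together with $\tau_m^P(U)$. There are finitely many summaries, and the summary of a given code is computable from Definition 6.

Call two labelled trees *interchangeable* if replacing one by the other, as a subtree of any labelled tree, never changes whether that tree is an accepting code. This is an equivalence relation, and it is preserved when we attach the same parent to interchangeable children.

Two codes with the same summary are interchangeable. Since their interfaces agree, the replacement does not affect whether the whole tree is a code. If it is a code, the rest of the tree supplies the same $Q$, $K$ and $V$ in both cases. A gate that is open at the root of the whole tree is not private to $P$, so its value is unchanged by Lemma 2.

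Now collect one representative for each summary that can be reached as follows. Start from the one-node codes. Repeatedly place a label above one or two representatives, and keep the result if it is a code with a new summary. This process terminates.

The states of the automaton are the representatives, together with a rejecting state for trees that are not codes. A transition forms the corresponding tree of representatives and returns the representative of its summary, or the rejecting state if there is no such code. By induction, every code is interchangeable with the state assigned to it. Declare a state final if it is an accepting code. ∎

## 6 Complexity

Running times refer to a random-access machine with words of logarithmic length. We use two standard results. For fixed $w$, a tree decomposition of width $w$ can be found in linear time if one exists [3]. It can be converted in linear time into a rooted binary decomposition of width at most $3w+2$ and logarithmic depth [4].

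**Theorem 2.** *There is a computable function $f$ such that the following hold for stratified theories $D$ of size $N$ and treewidth $w$.*

1. *The conjunctive extension can be computed in time $f(w)N$.*
2. *After preprocessing in time $f(w)N$, any conjunctive obligation with $k$ conjuncts over the atoms of $D$ can be evaluated in time $f(w)\,k\log N$. A fact over these atoms can be added or removed in time $f(w)\log N$.*
3. *The provable conjunctive obligations over the atoms of $D$ can be counted with $f(w)N$ arithmetic operations.*
4. *One can decide in time $f(w)N$ whether there is a consistent set of facts under which the rules of $D$ prove several obligations but not their conjunction.*

*Proof.* We may assume $w\ge1$. The graph $G(D)$ has $O(wN)$ edges. Only the edges between conflicting occurrences need care in its construction. The graph of the superiority relation has treewidth at most $w$, so it can be oriented with out-degree at most $w$ by repeatedly removing a vertex of least degree. For each rule, index its head by literal and scan the heads of its in-neighbours. Every head is scanned at most $w$ times, so $G(D)$ is built in time $O(wN)$.

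Compute a binary decomposition of $G(D)$ of width at most $3w+2$ and depth $O(\log N)$, and construct the network of Proposition 2. In every bag, replace each vertex by the objects located at it. Put the objects of each edge in one bag that contained both its ends. Add to all bags a new $\wedge$-gate $\mathit{out}$, of rank $d$ and with no wires.

Each bag now has at most $p=O(w^2)$ objects, and each wire can be placed in a bag containing all its objects. Assign names from the root downwards, so that every object keeps its name and objects in the same bag have distinct names. An object is open at a node if it also belongs to the parent's bag. At the root, only $\mathit{out}$ is open. Take the preorders from the ranking.

For a state $S$ and a gate $g$, let $C(S,g)$ be the code obtained by setting the switches according to $S$ and adding a plain wire from $g$ to $\mathit{out}$ at the node where $g$ is closed. The automaton $\mathcal A$ of Theorem 1 accepts $C(S,g)$ iff $g$ is true in $S$.

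(1) Put $S_F=\{\mathit{fact}_l:l\in F\}$, and run $\mathcal A$ on the code for $S_F$ with no added wire. Then compute for each node, from the root downwards, the set of automaton states that would lead to acceptance if they occurred there with the rest of the tree unchanged.

The code $C(S_F,g)$ differs from this code in one label. We can therefore decide its acceptance by computing one transition and looking up the result. Doing so for all gates $e^+$ and $e^-$ gives the conjunctive extension.

(2) All the objects located at an atom are closed at the same node. Extend the label of that node to record their roles. Add bits saying whether each of the atom's two literals belongs to $F$ and to a set $X$. By Proposition 2, $\mathsf O(X)$ is provable iff, for every $l\in X$, the automaton $\mathcal A$ accepts both

$$C\big(S_F,(\mathsf Ol)^+\big)\quad\text{and}\quad C\big(S_F\cup\{\mathit{del}_{{\sim}c}:c\in X\setminus\{l\}\},\,(\mathsf Ol)^+\big).$$

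A nondeterministic automaton can recognise failure of this condition. It guesses one literal $l\in X$, derives the labels of the two codes locally, and simulates $\mathcal A$ on both. Determinisation and complementation [22] give an automaton for provability of $\mathsf O(X)$.

Refutation is handled in the same way. It holds iff, for some $l\in X$, either $C(S_F,(\mathsf Ol)^-)$ is accepted or the second code above is rejected.

Store the runs of these two automata for $X=\emptyset$. A query changes at most $k$ labels, and a change of fact changes one. Only the ancestors of these nodes need to be recomputed.

(3) Let the automaton for provability also check that $|X|\ge2$. For each node and automaton state, count the choices of $X$-bits in the subtree that lead to that state. Since the automaton is deterministic, these numbers are sums of products of the numbers at the children.

(4) As in (2), construct an automaton which checks that $F$ is consistent, that $|X|\ge2$, that $\mathsf Ol$ is provable for every $l\in X$, and that $\mathsf O(X)$ is not provable. Compute bottom-up the states that are reachable under some choice of the $F$-bits and $X$-bits. ∎

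Part (4) allows a code of norms to be checked for blocked aggregations in all factual situations at once.

The function $f$ grows quickly. Each step of Definition 6 costs two exponentials, and the remaining constructions cost a bounded number more. The codes we use have at most $\min(d+1,O(w))$ rank classes in each interface, and the automaton may be restricted to such codes. The constant is therefore at most a tower of height $O(\min(d+1,w))$ over a polynomial in $w$. For fixed nesting depth it is elementary.

Theorem 1 also applies outside deontic logic. The incidence graph of a formula in conjunctive normal form joins each clause to its variables.

**Corollary 1.** *A quantified Boolean formula in prenex conjunctive normal form can be evaluated in linear time if its incidence graph has bounded treewidth after consecutive variables of the prefix are joined by edges. No bound on alternation is needed.*

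*Proof.* Let the variables $x_1,\dots,x_n$ be switches, the clauses $\vee$-gates, and the matrix an $\wedge$-gate $e_{n+1}$. Give $e_i$ the wires $e_{i+1}$ and $e_{i+1}[\{x_i\}]$. It is an $\vee$-gate if $x_i$ is existential and an $\wedge$-gate otherwise. The formula is true iff $e_1$ is true in the empty state.

Add $e_i$ to every bag containing $x_i$, and add $e_1$ and $e_{n+1}$ to all bags. Every wire now lies in a bag, and Theorem 1 applies. ∎

We turn to the limits of Theorem 2. All three lower bounds use one construction.

**Definition 8.** A *probe circuit* has switches and the following gates.

- For each switch $x$, an input $z_x$, which is true iff $x$ is off.
- Boolean gates $\wedge$, $\vee$ and $\neg$, including constants.
- *Probes* $g\langle x\rangle$, where $g$ is a gate. In state $S$, the probe is false if $x\in S$, and otherwise has the value of $g$ in $S\cup\{x\}$.

Every cycle must use the connection between a probe and its argument $g$. Values are then well defined by induction on the number of switches that are off.

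We translate a probe circuit into a theory $D$ with an atom for each gate.

- A switch $x$ gives a new atom $a_x$, the fact $\neg a_x$, and the rules $\Rightarrow_{\mathsf O}a_x$ and $\neg a_x\Rightarrow_{\mathsf O}z_x$.
- A gate $h=\bigwedge_i g_i$ gives the rule $\mathsf Og_1,\dots,\mathsf Og_n\Rightarrow_{\mathsf O}h$.
- A gate $h=\bigvee_i g_i$ gives the rules $\mathsf Og_i\Rightarrow_{\mathsf O}h$.
- A gate $h=\neg g$ gives the rule $\neg\mathsf Og\Rightarrow_{\mathsf O}h$.
- A probe $h=g\langle x\rangle$ gives new atoms $u$ and $v$ and the rules

$$\mathsf Oz_x\Rightarrow_{\mathsf O}u\qquad \mathsf Og\Rightarrow_{\mathsf O}u\qquad \mathsf O(u\wedge a_x)\Rightarrow_{\mathsf O}v\qquad \mathsf Oz_x,\mathsf Ov\Rightarrow_{\mathsf O}h.$$

The graph of the circuit joins each gate to its inputs, and each probe $g\langle x\rangle$ to $g$ and $z_x$. The translation adds $O(1)$ vertices locally at each gate and each edge. So a circuit of treewidth $w$ gives a theory of treewidth $O(w+1)$. An acyclic circuit gives a stratified theory.

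**Lemma 3.** *For this theory, the equations of Definition 2 for the conjunctive extension have a unique solution. In $D_S=\mathit{red}(D,\{\neg a_x:x\in S\})$, the item $\mathsf Og$ is provable if the gate $g$ is true in $S$, and refuted otherwise.*

*Proof.* No rule has a negative literal in its head. Hence there are no attacks, removing $\neg a_x$ deletes only a fact, and removing $\neg u$ changes nothing. The conjunctive premises therefore generate only theories of the form $D_S$. In each of them $\mathsf Oa_x$ is provable and $\mathsf Oz_x$ has the right value, whatever the outcomes of the tests. In particular, the tests for the conjuncts $a_x$ succeed.

We proceed by induction on the number of switches that are off. Consider a probe $h=g\langle x\rangle$ in state $S$.

If $x\in S$, then $\mathsf Oz_x$ is refuted, and so is $\mathsf Oh$.

If $x\notin S$, then $\mathsf Oz_x$ and $\mathsf Ou$ are provable. Thus $\mathsf O(u\wedge a_x)$, $\mathsf Ov$ and $\mathsf Oh$ all take the value of the test for $u$. This test is evaluated in $D_{S\cup\{x\}}$, where $\mathsf Oz_x$ is refuted and $\mathsf Ou$ has the value of $\mathsf Og$. By induction, this is the value of $g$ in $S\cup\{x\}$.

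So all probes have the right values. The other gates, and the items $\mathsf Ou$, are acyclic Boolean combinations of probes and inputs, and are determined in turn.

None of this depends on the outcomes of the remaining tests, those for $u$ with $x\in S$. Such a test reads $\mathsf Ou$ in $D_S$ itself. That value is already determined, so exactly one outcome satisfies the equations. ∎

A graph is a *topological minor* of another if some subdivision of it is a subgraph of the other. Classes closed under topological minors include all minor-closed classes and, for each $k$, the graphs of maximum degree at most $k$.

**Theorem 3.** *Let $\mathcal G$ be a class of graphs closed under topological minors. Consider the problem of deciding whether $\mathsf Ol$ is provable in a stratified theory whose graph is promised to lie in $\mathcal G$. If $\mathcal G$ has bounded treewidth, the problem is solvable in linear time. Otherwise it is PSPACE-complete.*

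*Proof.* The upper bounds are Theorem 2 and Proposition 1. Suppose that $\mathcal G$ has unbounded treewidth. The graphs excluding a fixed planar graph as a minor have bounded treewidth [20], and a minor of maximum degree at most three is a topological minor. So $\mathcal G$ contains all planar graphs of maximum degree at most three. It suffices to prove hardness for these.

We reduce from the evaluation of a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\psi$, which is PSPACE-complete [21]. Take a circuit of fan-in at most two for $\psi$, with inputs $z_{x_1},\dots,z_{x_n}$ and output $e_{n+1}$. Put

$$e_i=\begin{cases}e_{i+1}\vee e_{i+1}\langle x_i\rangle&\text{if }Q_i=\exists,\\ e_{i+1}\wedge e_{i+1}\langle x_i\rangle&\text{if }Q_i=\forall.\end{cases}\tag{3}$$

Suppose that $x_i,\dots,x_n$ are off. By downward induction on $i$, the gate $e_i$ evaluates $Q_ix_i\cdots Q_nx_n\,\psi$ under the assignment given by $z_{x_1},\dots,z_{x_{i-1}}$. By Lemma 3, the formula is true iff $\mathsf Oe_1$ is provable. The circuit is acyclic.

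To make the graph planar, place $z_{x_1},\dots,z_{x_n}$ from left to right on a horizontal line. Draw the circuit for $\psi$ above it, with all connections running upwards. Replace each crossing by the standard planar crossover [11], which computes $c=a\oplus b$ and then $a\oplus c$ and $c\oplus b$. Each exclusive-or is drawn with four NAND gates. The connections still run upwards, so the circuit stays acyclic, and its size stays polynomial.

Place $e_1,\dots,e_{n+1}$ from left to right on a lower line, taking $e_{n+1}$ to be a copy of the output, brought around the right-hand side. Draw the $i$-th probe in the triangle with corners $z_{x_i}$, $e_i$ and $e_{i+1}$. These triangles have disjoint interiors.

In $G(D)$, the probe and its switch give three internally disjoint paths from $z_{x_i}$ to the vertex $\mathsf O(u\wedge a_{x_i})$. One passes through the rule for $h$, one through $a_{x_i}$, and one through $u$. Draw them from left to right in this order. Then $h$ can be joined to $e_i$ on the left, and $u$ to $e_{i+1}$ on the right, without crossings. The rule $\Rightarrow_{\mathsf O}a_{x_i}$ adds only a pendant path.

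Around every gate the incoming connections are consecutive. We can therefore insert the rule vertices, and replace the outgoing connections by a binary tree of copy gates, while keeping the drawing planar. Each gate then has at most three connections. Every rule has at most two premises and one occurrence, and every conjunction has two conjuncts and occurs once. Each $a_{x_i}$ has three neighbours. Thus $G(D)$ is planar with maximum degree three. ∎

In particular, the general polynomial bound stated in [13] implies P = PSPACE. The hard theories use no priorities, defeaters or compensation chains.

Stratification was used to bound the depth of the exchange across a boundary. The next theorem shows what happens when that depth is unbounded.

**Theorem 4.** *There is a constant $w_0$ such that, without stratification, provability is PSPACE-hard for theories of treewidth at most $w_0$ that have a unique conjunctive extension.*

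*Proof.* Alternating polynomial time equals PSPACE [6]. Fix a one-tape alternating machine that decides a PSPACE-complete language in polynomial time. We regard accepting states as universal states without moves, and rejecting states as existential states without moves. Given an input, choose a polynomial bound $n$ such that every computation takes fewer than $n$ steps and stays in cells $1,\dots,n$.

For $1\le i,t\le n$ and each tape symbol $b$, the switch $x_{i,t,b}$ will mean that the $t$-th symbol written in cell $i$ was $b$. Put $\mathit{on}(i,t,b)=\neg z_{x_{i,t,b}}$. Let the constants $\mathit{on}(i,0,b)$ describe the initial tape, and let $\mathit{on}(i,n+1,b)$ be false.

A move $(q',b',\kappa)$ enters state $q'$, writes $b'$ and shifts the head by $\kappa=\pm1$. Define

$$\begin{aligned}
\mathit{last}(i,t)&=\Big(\bigvee_b \mathit{on}(i,t,b)\Big)\wedge\neg\bigvee_b \mathit{on}(i,t+1,b),\\
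\mathit{read}(i,b)&=\bigvee_{0\le t\le n}\big(\mathit{last}(i,t)\wedge \mathit{on}(i,t,b)\big),\\
\mathit{step}(i,q',b',\kappa)&=\bigvee_{0\le t<n}\big(\mathit{last}(i,t)\wedge \mathit{acc}(i+\kappa,q')\langle x_{i,t+1,b'}\rangle\big),\\
\mathit{acc}(i,q)&=\bigvee_b\big(\mathit{read}(i,b)\wedge \mathit{next}(i,q,b)\big).
\end{aligned}$$

Here $\mathit{next}(i,q,b)$ combines the gates $\mathit{step}(i,q',b',\kappa)$ for the moves available at $(q,b)$. It is their disjunction if $q$ is existential and their conjunction if $q$ is universal. The gates $\mathit{acc}(0,q)$ and $\mathit{acc}(n+1,q)$ are false. Every cycle passes from a probe to its argument, so this is a probe circuit.

Suppose that $S$ records exactly the writes of a computation that has reached state $q$ at cell $i$. Then $\mathit{read}$ gives the current symbol, and $\mathit{step}$ records one more write and continues from the successor configuration. By induction from the leaves of the computation tree, $\mathit{acc}(i,q)$ is true in $S$ iff the configuration is accepting. Applying Lemma 3 to the initial configuration and $S=\emptyset$ gives the reduction.

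For the width, arrange bags indexed by $(i,t)$ along a path in lexicographic order. The bag $(i,t)$ contains the gates indexed by $(i,t)$ or $(i,t+1)$, the gates of cell $i$ that have no index $t$, and the gates $\mathit{acc}(i\pm1,q)$. Every edge lies in a bag, and the bags containing a given gate are consecutive. The size of the bags depends only on the fixed machine. ∎

Finally, a function is *elementary* if it is bounded by a tower of exponentials of fixed height. Frick and Grohe [10] proved that, unless P = NP, no algorithm checks a monadic second-order sentence $\varphi$ on a word of length $n$ in time $g(|\varphi|)\,n^{O(1)}$ with $g$ elementary.

**Theorem 5.** *Unless P = NP, no algorithm decides provability in stratified theories in time $f(w)N^{O(1)}$ with $f$ elementary.*

*Proof.* Let a sentence $\varphi$ and a word of length $n$ be given. Replace first-order variables by singleton sets, express universal quantifiers through negation, and rename the bound variables apart. Each atomic formula, including "is a singleton", can then be checked by an automaton with $O(1)$ states that reads the positions from left to right.

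Introduce a switch $x_{X,i}$ for each set variable $X$ and position $i$. It is on when $i\in X$. Simulate the automaton for each atomic formula with $O(1)$ gates per position, treating the letters of the word as constants. Use one gate for each Boolean connective. For $\exists X\,\psi$, use the existential chain (3) on $x_{X,1},\dots,x_{X,n}$, ending in the gate for $\psi$.

By induction, the gate of a subformula gives its truth value in every state in which the switches of its bound variables are off. The circuit is acyclic and has size $O(|\varphi|n)$. It has a decomposition along a path whose $i$-th bag contains the gates for positions $i$ and $i+1$ and the output gates of all subformulas.

Lemma 3 thus gives a stratified theory of size $O(|\varphi|n)$ and treewidth $O(|\varphi|)$ in which a designated obligation is provable iff the word satisfies $\varphi$. An elementary $f$ would contradict the result of [10]. ∎

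## 7 Summary and Discussion

We have shown that the guard against Pragmatic Oddity proposed in [13] can be evaluated in linear time on stratified theories of bounded treewidth, at any depth of nesting. This is optimal in the size of the theory. The same finite-state characterisation gives access to the exponentially many conjunctions that do not occur in the rules, and to all sets of facts at once. Among classes of graphs closed under topological minors, bounded treewidth is exactly the condition under which stratified theories are tractable, unless P = PSPACE.

For the drafting of norms, the results separate two sources of difficulty. Long sequences of conjunctive obligations are compatible with linear time when the code divides into parts that share few terms. A conjunctive obligation that feeds back into its own conjuncts can destroy this advantage, even when the code has a unique meaning.

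The algorithm is not intended for direct implementation, since its constant is very large, and Theorem 5 shows that this cannot be avoided in general unless P = NP. For fixed nesting depth the constant is elementary. It remains to find the best dependence on treewidth at small depths, and to measure how many of the possible types arise in actual normative systems.
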